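# A Short Proof for Error-Correcting Hamming Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Lipsky and Porat on sketching the Hamming distance. For two fixed streams of length $n$ over an alphabet of polynomial size, at distance at most $k$, sketches of $O(k\log n)$ bits built with a common random seed reveal every mismatch and both of its symbols, with error probability below $1/n$. A new element or a correction costs $O(\log n)$ time on a word RAM. The proof consists of one union bound and one Vandermonde argument. Two further lemmas, using two textbook polynomial routines, give decoding in time $O(k\log n)$, linear in the sketch size. All time bounds are worst case, and the results hold for every $1\le k\le n$.

## 1 Introduction

Two copies of a long data stream often differ in only a few places. One would like to find these places after a single pass that keeps only a short sketch of each copy. For streams of length $n$ with at most $k$ mismatches, a sketch is judged by:

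- the number of bits it occupies;
- the time to absorb an element, or to correct an earlier one;
- the time to restore the mismatches from two sketches.

Theorem 4.4 of Lipsky and Porat [1] states $O(k\log n)$ bits and $O(\log n)$ time per element, with error probability below $1/n$. Their abstract adds restoration in time linear in the sketch size. They hash each position to several cells, test which cells hold a single mismatch, and repeat with tables for $k/2,k/4,\dots,1$ mismatches. The required tail bound (their Lemma 4.3) is stated without proof, and small $k$ is left to a remark. This case is a real obstacle. In a table of constant size, a random hash gives two mismatches the same cells with constant probability, and then neither is isolated.

Later work along this line uses invertible Bloom lookup tables. In [2] and [3], $O(k)$ cells give error polynomially small in $k$. In [4], error $1/n$ is reached with $O(k+\log n\log\log n)$ cells. In [5], a backup BCH code lowers the error for large enough $k$, with fully random hashing and expected decoding time. An algebraic route is taken by Clifford, Kociumaka and Porat [6], who store power sums of the symbols and of their squares. They obtain $O(k\log n)$ bits, with update time $O(\log^2 n)$ and decoding time $O(k\log^3 n)$.

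In Section 2 we prove Theorem 4.4 of [1] by keeping power sums in buckets of logarithmic capacity. The proof needs no test for isolated mismatches, no iteration and no fast arithmetic. In Section 3 we change the contents of a bucket and obtain the linear restoration time as well. The hash functions are explicit, and their storage and evaluation are counted.

Most ingredients are known. Recovery from power sums is Prony's method, or Reed–Solomon syndrome decoding. The closest design is the interactive protocol of Gong et al. [7], which hashes into groups, hashes each group to a short range, applies a BCH code, and repeats. Prony's method inside hash buckets also appears in [8]. The use of squares, the halving, and the ratio that reveals a position come from [1]. Letting wrong guesses join the residual is familiar from sparse recovery [9], and Newton's iteration with deflation is classical. What we have not seen elsewhere is the choice of ranges in Section 3, which makes collisions rare enough while keeping root finding within the time bound.

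## 2 Sketching the Mismatches – First Algorithm

**The model.** The values $n\ge2$ and $1\le k\le n$ are known in advance, and symbols are nonnegative integers bounded by $n^{O(1)}$. The streams $x,y$ are fixed independently of the random seed, which their sketches share. We use a RAM with $\Theta(\log n)$-bit words and unit-cost integer arithmetic.

Let $L=\lceil\log_2 n\rceil$ and $[R]=\{0,\dots,R-1\}$. As in [1], a prime $p$ of $O(L)$ bits is fixed beforehand. We take it larger than every symbol and than $2^{400L}$; the large constant matters only in Section 3. In $\mathbb F_p$, addition and multiplication take $O(1)$ time, and division takes $O(L)$ time by Euclid's algorithm. Vectors have entries and indices in $\mathbb F_p$. A vector is *$r$-sparse* if it has at most $r$ nonzero entries. We set $0^0=1$.

For $R\le p$, a *$d$-wise hash into $[R]$* evaluates a uniformly random polynomial of degree less than $d$ over $\mathbb F_p$ and reduces the result modulo $R$. It takes $O(d)$ words and $O(d)$ time. By interpolation, its values at any $d$ distinct points are independent. Each takes any given value with probability at most $\lceil p/R\rceil/p\le 2/R$.

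**Reduction to sparse vectors.** It suffices to construct a linear sketch that recovers any fixed $k$-sparse vector $v$, supported in $\{1,\dots,n\}$, with error probability below $1/(2n)$.

Indeed, let $s(x)$ consist of the sketches of $(x_i)_i$ and $(x_i^2)_i$. A new element changes one entry of each vector. So does a correction, which specifies a position with its old and new symbols. Subtracting the counters of $s(y)$ from those of $s(x)$, we recover the $k$-sparse vectors $(x_i-y_i)_i$ and $(x_i^2-y_i^2)_i$. The support of the first is the set of mismatches. At a mismatch, the second divided by the first is $x_i+y_i$, which gives both symbols. Sorting the two lists and dividing takes $O(kL)$ time.

**The sketch:** Let
$$B=\lceil k/L\rceil,\qquad t=\min(k,12L).$$
Pick a $t$-wise hash $h$ into $[B]$, and call $h(i)$ the *bucket* of position $i$. Bucket $\beta$ stores the $2t$ power sums
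$$\sum_{i:\,h(i)=\beta}v_i\,i^j,\qquad 0\le j<2t.$$
To add $\Delta$ to $v_i$, add $\Delta,\Delta i,\Delta i^2,\dots$ to the counters of bucket $h(i)$. This takes $O(t)=O(L)$ time. Since $Bt\le(k/L+1)t\le13k$, the counters and the seed occupy $O(kL)$ bits.

**Claim 2.1.** *With probability at least $1-n^{-11}$, every bucket contains at most $t$ points of the support of $v$.*

*Proof.* This is clear if $t=k$. Otherwise $t=12L$, and the probability that some $t$ support points share a bucket is at most
$$B\binom kt\Big(\frac2B\Big)^t\le B\Big(\frac{2ek}{Bt}\Big)^t\le n\Big(\frac e6\Big)^{12L}\le n^{-11}.\qquad\blacksquare$$

**Claim 2.2 (Prony).** *Let $u$ be $r$-sparse with support $A$. Put $S_j=\sum_{a\in A}u_aa^j$ and $f(X)=\prod_{a\in A}(X-a)$.*

1. *A polynomial $g=\sum_l g_lX^l$ satisfies $\sum_l g_lS_{j+l}=0$ for $0\le j<r$ if and only if $f$ divides $g$. In that case the equation holds for all $j\ge0$.*
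2. *Given $A$ and $S_0,\dots,S_{r-1}$, the entries of $u$ can be computed in $O(r^2+rL)$ time.*

*Proof.* We have
$$\sum_l g_lS_{j+l}=\sum_{a\in A}u_a\,g(a)\,a^j.\tag{1}$$
The Vandermonde matrix $(a^j)_{0\le j<r,\ a\in A}$ has independent columns. Hence the first $r$ of these sums vanish exactly when $g$ vanishes on $A$, and then all of them vanish.

For the second part, take $j=0$ and $g=f/(X-a)$. The right side of (1) becomes $u_ag(a)$ with $g(a)\ne0$. Forming $f$ takes $O(r^2)$ time, and each entry then costs $O(r)$ time and one division. $\blacksquare$

**Recovering $v$:** Apply Claim 2.2 to each bucket with $r=t$. The polynomial $f$ is the unique monic solution of least degree to the equations in part 1. Find it by Gaussian elimination, trying the degrees $0,\dots,t$ in turn; only $S_0,\dots,S_{2t-1}$ occur. Find its roots by trying $1,\dots,n$, and compute the entries by part 2.

**Theorem 2.3.** *In the model above there is a sketch of $O(k\log n)$ bits, maintained in $O(\log n)$ worst-case time per element or correction, with the following guarantee. If $x$ and $y$ differ in at most $k$ positions, then $s(x)$ and $s(y)$ yield, in time polynomial in $n$, the list of all triples $(i,x_i,y_i)$ with $x_i\ne y_i$. The error probability is below $1/n$.*

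*Proof.* By Claim 2.2, recovery succeeds unless a bucket holds more than $t$ support points. By Claim 2.1 this has probability at most $n^{-11}<1/(2n)$. $\blacksquare$

This proves Theorem 4.4 of [1].

## 3 Restoring in Linear Time – Second Algorithm

The obstacle to fast decoding is the search for roots among $n$ positions. We therefore hash the positions of a bucket to short *names* and search among the names. Collisions leave a smaller instance, for which longer names are affordable.

We use two textbook routines, both deterministic.

- **Berlekamp–Massey [10].** Suppose a sequence over a field satisfies a linear recurrence of order at most $r$. Its minimal polynomial is the monic $g$ of least degree with $\sum_l g_lS_{j+l}=0$ for all $j\ge0$. It can be computed from the first $2r$ terms with $O(r^2)$ ring operations and $O(r)$ divisions.
- **Multipoint evaluation [11, Chapters 8 and 10].** A polynomial of degree at most $r$ can be evaluated at $r$ points with $O(r\log^3(2r))$ ring operations.

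**The sketch:** Keep the buckets of Section 2. Each bucket now has *levels* $r=t,\lfloor t/2\rfloor,\lfloor t/4\rfloor,\dots,1$. For level $r$ put
$$b=7+\lceil 30L/r\rceil,\qquad R=r\,2^b.$$
Note that $rb\le8r+30L\le126L$, and so $R<p$.

Pick an $r$-wise hash $h_r$ into $[R]$, and call $h_r(i)$ the name of $i$. These hashes are independent of one another and of $h$, and all buckets share them. Level $r$ of a bucket stores
$$\sum_i v_i\,h_r(i)^j\qquad\text{and}\qquad\sum_i i\,v_i\,h_r(i)^j,\qquad 0\le j<2r,$$
with $i$ ranging over that bucket. These are the power sums of two vectors indexed by names,
$$u_a=\sum_{i:\,h_r(i)=a}v_i,\qquad w_a=\sum_{i:\,h_r(i)=a}i\,v_i.$$
The levels $r$ sum to at most $2t$. So the size is still $O(kL)$ bits, and an update still takes $O(t)$ time.

**Lemma 3.1.** *At level $r$, any $r$-sparse vector supported in $[R]$ can be recovered from its first $2r$ power sums in $O(rL)$ time.*

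*Proof.* By Claim 2.2, $f$ is the minimal polynomial of the power sums. Since $r\le12L$, Berlekamp–Massey finds it in $O(rL)$ time. The same time suffices for the entries once the set $A$ of roots is known.

If $2^b\le\sqrt r$, evaluate $f$ on all of $[R]$, in $2^b$ batches of $r$ points. This takes $O(r^{3/2}\log^3(2r))=O(r^2)$ time.

Otherwise $R<2^{3b}$, so $R^r<2^{378L}<p$. Regard $f=\prod_{a\in A}(X-a)$ as a polynomial over the integers. For an integer $z$ with $\max A\le z\le R$, both $f(z)$ and $f'(z)$ lie in $[0,R^r]$. Evaluation modulo $p$ therefore gives their exact values, and this stays true as roots are removed. Start at $z=R$ and, while $f\ne1$, repeat Newton's step:

> Decrease $z$ by $\delta=\lceil f(z)/f'(z)\rceil$. If now $f(z)=0$, report $z$ and divide $f$ by $X-z$.

Suppose a step begins with $z$ above the largest remaining root $a^*$. With $a$ ranging over the remaining roots,
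$$\frac{f'(z)}{f(z)}=\sum_a\frac1{z-a}\ge\frac1{z-a^*}.$$
As $z-a^*$ is an integer, $\delta\le z-a^*$. No root is skipped, and the next step again begins above all remaining roots. Moreover,
$$\frac{f(z-\delta)}{f(z)}=\prod_a\Big(1-\frac\delta{z-a}\Big)\le e^{-\delta f'(z)/f(z)}\le\frac1e.$$
So a step that finds no root divides the positive integer $f(z)$ by at least $e$. A step that finds $a^*$ replaces it by $\prod_{a\ne a^*}(a^*-a)$, which is positive and no larger. The initial value is below $p$. Hence there are at most $r+\ln p=O(L)$ steps, each taking $O(r)$ time. $\blacksquare$

**Recovering a bucket:** The *residual* is initially the part of $v$ in the bucket. For $r=t,\lfloor t/2\rfloor,\dots,1$:

1. Recover the vectors $u,w$ of the residual from level $r$, using Lemma 3.1.
2. For every $a$ with $u_a\ne0$, *guess* the vector with the single entry $u_a$ at position $w_a/u_a$.
3. Subtract the guesses from the residual by updating the later levels of this bucket.

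Output the sum of all guesses. Guesses are never checked. A wrong one may have any position in $\mathbb F_p$, and it stays in the residual of this bucket regardless of $h$. Step 1 is valid whenever the residual is $r$-sparse, since then so are $u$ and $w$.

**Lemma 3.2.** *Fix an $r$-sparse residual entering level $r$. With probability at least $1-n^{-5}$ over $h_r$, the residual leaving the level is $\lfloor r/2\rfloor$-sparse.*

*Proof.* Order the support, and call a point a *repeat* if an earlier point has the same name. A name held by exactly one support point gives a correct guess, which removes that point. A name held by $c\ge2$ support points gives at most one guess, and so leaves at most $c+1\le3(c-1)$ nonzero entries. The new support size is thus at most three times the number of repeats. It suffices that there be at most $r/6$ repeats.

Given the earlier names, a point is a repeat with probability at most $2r/R=2^{1-b}$. There are at most $2^r$ sets of $\lfloor r/6\rfloor+1$ support points. The probability that one of them consists entirely of repeats is at most
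$$2^r\cdot2^{-(b-1)r/6}\le2^{-5L}\le n^{-5}.\qquad\blacksquare$$

**Theorem 3.3.** *In the model of Section 2 there is a sketch of $O(k\log n)$ bits, seed included, maintained in $O(\log n)$ worst-case time per element or correction, with the following guarantee. If $x$ and $y$ differ in at most $k$ positions, then $s(x)$ and $s(y)$ yield, in $O(k\log n)$ worst-case time, the list of all triples $(i,x_i,y_i)$ with $x_i\ne y_i$, and hence the Hamming distance. The error probability is below $1/n$.*

*Proof.* By Claim 2.1, all buckets start $t$-sparse, except with probability $n^{-11}$. The residual entering level $r$ depends only on $v$, $h$ and the hashes of earlier levels, so it is independent of $h_r$. By Lemma 3.2, a given level is the first to fail in a given bucket with probability at most $n^{-5}$. There are at most $Bt\le n^2$ such pairs. If none fails, every residual is zero after level 1, and the guesses sum to $v$. The error probability is at most $n^{-11}+n^{-3}<1/(2n)$, as the reduction requires.

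Level $r$ uses Lemma 3.1 twice, at most $r$ further divisions, and at most $r$ updates. It therefore takes $O(rL)$ time. A bucket takes $O(tL)$ time, including $O(t^2)$ to add up its guesses. The total is $O(BtL)=O(kL)$. The decoder stops if it exceeds this bound or meets an undefined operation. This can happen only in the failure event already counted. $\blacksquare$

## 4 Summary and Open Problem

Power sums in buckets of logarithmic capacity give the size, update time and error probability stated by Lipsky and Porat. Halving with short names inside each bucket gives their restoration time too. Both sketches accept elements in any order and are fixable in the sense of [1]. As in that theorem, nothing is promised when the distance exceeds $k$. We did not optimize constants.

We do not know whether the sketch of Section 2 can itself be decoded in $O(k\log n)$ time. It would suffice to find, in $O(t\log n)$ time, the roots of a degree-$t$ polynomial over $\mathbb F_p$ that has $t=O(\log n)$ distinct roots in $\{1,\dots,n\}$. The levels would then be unnecessary.
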